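\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\numberwithin{equation}{section}
\title{\bf Limits of Feedback Equilibria in Backward Linear-Quadratic Mean Field Games and Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle

\noindent{\bf Abstract:}\quad We consider linear-quadratic games of $N$ agents whose states solve backward stochastic differential equations (BSDEs), and who may react to their own noise and to the current states. We determine exactly which decentralized control rules are limits of approximate Nash equilibria in affine feedback strategies. The state, control and coupling matrices are assumed constant, the control matrix injective with range containing that of the coefficient of $z$, and the running coupling nontrivial. A rule is such a limit if and only if it is optimal against the deviations whose forecasts lie in the closed span of its own centered forecasts. In particular, every attainable mean trajectory occurs, and so does the social optimum. If the control matrix is invertible and the coupling is monotone, then $\log N$ is the exact order of feedback gain at which convergence to the mean field game breaks down. We also treat a scalar model with bounded controls, a cost linear in the state average, and the state average in the state equation. There we find all limits of the mean control along exact Nash equilibria, and we construct exact equilibria arbitrarily close to the social optimum for every $N\geqslant2$.

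\vspace{2mm}

\noindent{\bf Keywords:}\quad Mean field games, mean field teams, backward stochastic differential equation, closed-loop Nash equilibrium, convergence problem, folk theorem

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 91A16, 49N80, 60H10, 93E20, 91A23

\section{Introduction}

{\it Mean field games} (MFGs) \cite{Huang-Malhame-Caines-2006, Lasry-Lions-2007} rest on the idea that one member of a large population cannot move the aggregate. Under feedback strategies this is not obvious, since the other agents may all react to a single deviation. For forward dynamics with nondegenerate private noise it has been justified through the master equation \cite{CDLL-2019} and, in the {\it linear-quadratic} (LQ) case, through Riccati equations \cite{Huang-Zhou-2020}. Lacker \cite[Theorem 2.7]{Lacker-2020} proved, for bounded continuous data under a convexity condition, that every limit of closed-loop approximate equilibria is a weak solution of the MFG. The noise masks individual deviations. For the same reason, selfish agents do not in general reach the cooperative solution, which is the subject of mean field teams \cite{Huang-Caines-Malhame-2012}.

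When deviations can be identified, many more equilibria appear. Examples are the folk theorems for repeated games \cite{Fudenberg-Maskin-1986} and for differential games with observed controls \cite{BCR-2004}, the informational nonuniqueness of deterministic differential games \cite{Basar-1977}, and the ergodic games of Cardaliaguet and Rainer \cite{Cardaliaguet-Rainer-2020}, where an infinite horizon averages the noise out.

In a backward large-population system, each state solves a BSDE \cite{Pardoux-Peng-1990} with a private terminal value. LQ games and teams of this kind were studied in \cite{Du-Huang-Wu-2018, Feng-Huang-Wang-2021, Huang-Wang-Wu-2016, Si-Shi-2024}, and the well-posedness of MFGs with forward-backward states in \cite{Huang-2026}. Our starting point is the work of Si and Shi \cite{Si-Shi-2025}. They let the private component $z_k$ enter the generator, and study the game and the team at finite $N$ over controls adapted to private noise. Their strategies are written in feedback form, but the equilibrium is open-loop: when one agent deviates, the controls of the others do not change.

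This paper asks what happens when the others may react. A backward state is a conditional expectation of the future. By adding a very small multiple of the state average to its drift, an agent can therefore read, in its own state, a forecast of that average. Noise that has not yet arrived is absent from the forecast, whereas a planned deviation is present. Only past noise can mask a deviation, and it may do so in very few directions. The contributions are the following.
\begin{itemize}
	\item For the model of \cite{Si-Shi-2025}, we give a necessary and sufficient condition for a decentralized rule to be a limit of approximate Nash equilibria in affine feedback strategies (Theorem \ref{main}). We assume that $A,B,Q,\Gamma_1$ are constant, $B$ is injective, $C=BD$, and the running cost is sensitive to a controllable part of the average. Necessity holds for arbitrary gains on all states. Sufficiency uses only the agent's own state and the average, with polylogarithmic gains.
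	\item Under the same assumptions, every attainable mean trajectory, and the social optimum itself, is a limit of symmetric approximate equilibria (Theorem \ref{team}). For monotone coupling, gains below a small multiple of $\log N$ force convergence to the MFG solution (Proposition \ref{low gain}). In the scalar forward model, no gain is large enough for affine strategies to sustain a rule that does not solve the MFG (Proposition \ref{forward}).
	\item A state average in the state equation is one of the directions left open in \cite{Si-Shi-2025}. For a scalar model of this type, with bounded controls and a cost linear in the state average, we prove a folk theorem for {\it exact} Nash equilibria (Theorem \ref{exact}). The limits of the mean control are precisely the paths that are individually rational on every initial interval $[0,t]$.
\end{itemize}
Two ideas are borrowed. Punishment comes from the theory of repeated games, and our tests are analogues of the parity relations used in fault detection \cite{Chow-Willsky-1984}. All equilibria below are Nash equilibria, and no form of subgame perfection is claimed.

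Section 2 sets up the problem. Section 3 characterizes the limits of affine equilibria. Section 4 treats the social optimum and makes the comparison with the classical theory. Section 5 deals with exact equilibria. Section 6 contains examples, and Section 7 concludes.

\section{Problem formulation}

Fix $T>0$, and let $W,W_1,W_2,\ldots$ be independent one-dimensional Brownian motions. The augmented filtrations of $W$, of $W_k$ and of $(W_1,\ldots,W_N)$ are denoted by $\F^W_t$, $\F^k_t$ and $\F_t$. If $\Phi$ is a functional of $W$, then $\Phi_k$ is the same functional of $W_k$. We write $\E_t$ for conditional expectation given $\F^W_t$ or $\F_t$, according to the context. The symbol $\|\cdot\|$ is the $L^2(\mathbb P)$ norm of a random variable, or the $L^2(dt\otimes\mathbb P)$ norm of a process. We put $|y|_Q^2=\langle Qy,y\rangle$ and $x^{(N)}=\frac1N\sum_k x_k$. Constants $c$ may change from line to line and never depend on $N$.

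Let $\U^c$ be the space of square-integrable, $\F_t$-progressive processes in $\R^r$. The state of agent $\mathcal A_k$ under $u_k\in\U^c$ is the $\R^n$-valued solution of
\begin{equation}\label{state}
	dx_k=\big(Ax_k+Bu_k+Cz_{kk}+f\big)dt+\sum_{j=1}^Nz_{kj}\,dW_j,\qquad x_k(T)=\xi_k .
\end{equation}
For an adapted process $y$, let
\begin{equation}\label{cost}
	J_k(u_k;y)=\frac12\E\left[\int_0^T\Big(|x_k-\Gamma_1y-\eta_1|_Q^2+|u_k|_R^2+|z_{kk}|_H^2\Big)dt+|x_k(0)-\Gamma_0y(0)-\eta_0|_G^2\right].
\end{equation}
The cost of $\mathcal A_k$ is $\J_k=J_k(u_k;x^{(N)})$, and the social cost is $\J_{soc}=\sum_k\J_k$. If each $u_k$ is $\F^k_t$-adapted, then $z_{kj}=0$ for $j\ne k$ and this is the model of \cite{Si-Shi-2025}.

\begin{Assumption}\label{A1}
	The terminal value $\xi$ is square-integrable and $\F^W_T$-measurable. The coefficients $A,B,Q,G,\Gamma_0,\Gamma_1,\eta_0$ are constant, and $C,R,H,f,\eta_1$ are bounded deterministic functions. The weights are symmetric, $Q,H,G\geqslant0$, and $R$ is uniformly positive definite.
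\end{Assumption}

If $u_k$ changes by $v$, the standard BSDE estimate shows that the changes $\Delta x_k,\Delta z_{kj}$ satisfy
\begin{equation}\label{estimate}
	\sup_t\|\Delta x_k(t)\|^2+\sum_j\|\Delta z_{kj}\|^2\leqslant c\|v\|^2 .
\end{equation}

A {\it feedback strategy} of $\mathcal A_k$ is an $\F^k_t$-progressive random function $\phi_k(t,x_1,\ldots,x_N)$ that is uniformly Lipschitz in the states, with $\|\phi_k(\cdot,0)\|<\infty$. It is {\it affine} if $\phi_k=\sum_l\Theta_{kl}x_l+\zeta_k$, where $\Theta_{kl}$ and $\zeta_k$ are $\F_t^k$-progressive. It is of {\it mean field type with gain $L$} if it depends on the states only through $(x_k,x^{(N)})$ and is $L$-Lipschitz in each of these two variables. If each agent uses a feedback strategy or a control in $\U^c$, then (\ref{state}) is a Lipschitz BSDE and has a unique solution \cite{Pardoux-Peng-1990}.

A profile $\phi$ is an {\it $\eps$-Nash equilibrium} if
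$$
\J_k(\phi)\leqslant\J_k(u;\phi_{-k})+\eps\qquad\text{for all }k\text{ and all }u\in\U^c .
$$
It is {\it exact} if $\eps=0$. As usual in this literature, the deviating agent has full information. Feedback deviations are included, because each of them generates a control in $\U^c$.

A {\it rule} is an element $\alpha$ of the space $\U$ of square-integrable, $\F^W_t$-progressive processes in $\R^r$. Its state $(X,Z)$, and the response $(Y^v,Z^v)$ to a deviation $v\in\U$, solve
\begin{equation}\label{rule}
	\left\{\begin{aligned}
		dX&=(AX+B\alpha+CZ+f)dt+Z\,dW,&X(T)&=\xi,\\
		dY^v&=(AY^v+Bv+CZ^v)dt+Z^vdW,&Y^v(T)&=0 .
	\end{aligned}\right.
\end{equation}
The {\it mean} of $\alpha$ is $m=\E X$. We write $J(\cdot\,;m)$ for (\ref{cost}) on $\U$, and $\mathcal L(v)=\frac{d}{d\theta}J(\alpha+\theta v;m)|_{\theta=0}$. The rule {\it solves the MFG} if it minimizes $J(\cdot\,;m)$, that is, if $\mathcal L=0$.

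\begin{Definition}
	A rule $\alpha$ is sustained by a class of strategies if there are $\eps_N\to0$ and $\eps_N$-Nash equilibria of the $N$-agent games, in that class, whose controls satisfy $\frac1N\sum_k\|u_k-\alpha_k\|^2\to0$.
\end{Definition}

\begin{Problem}(\textbf{PG})
	Find all rules that are sustained by affine strategies.
\end{Problem}

\begin{Problem}(\textbf{PS})
	Decide whether approximate equilibria can attain the minimum of $\frac1N\J_{soc}$ over $(\U^c)^N$ as $N\to\infty$.
\end{Problem}

We shall need the filtering step used in \cite{Si-Shi-2025}. Fix $k$, and write $\hat y(t)=\E[y(t)\mid\F^k_t]$. We regard $\hat u_k$ as a rule.

\begin{Lemma}\label{filter}
	For $u_k\in\U^c$, the state of $\hat u_k$ is $(\hat x_k,\hat z_{kk})$, and $J_k(u_k;y)\geqslant J_k(\hat u_k;\hat y)$.
\end{Lemma}
\begin{proof}
	Condition (\ref{state}) on $\F^k_T$. The integrals against $W_j$, $j\ne k$, vanish, and the integrand against $W_k$ becomes $\hat z_{kk}$ \cite[Lemma 5.4]{Xiong-2008}. The inequality is Jensen's.
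\end{proof}

\section{Mean field game problem}

This section solves Problem (\textbf{PG}) under the following condition.

\begin{Assumption}\label{A2}
	(i) $B$ has full column rank, and $C=BD$ for a bounded function $D$.

	(ii) $Q\Gamma_1A^lB\neq0$ for some integer $l\geqslant0$.
\end{Assumption}

The relation $C=BD$ holds if $C=0$ or if $B$ is invertible. Part (ii) says that the population can affect an agent's running cost. Let $\mathcal R$ be the controllable subspace of $(A,B)$, and let $\nu\leqslant n$ be the least integer such that $[B,AB,\ldots,A^{\nu-1}B]$ has range $\mathcal R$. If $B$ is invertible, then $\nu=1$.

Fix a rule $\alpha$. Its {\it forecast} at time $t$ is the curve $\E_tX=(\E_tX(s))_{s\in[t,T]}$, a square-integrable random element of $H^1(t,T;\R^n)$. The forecast $\E_tY^v$ is defined in the same way.

\begin{Definition}
	For $t\in[0,T)$, let $V_t$ be the closure in $H^1(t,T;\R^n)$ of
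	$$
	\big\{s\mapsto\E[\psi X(s)]\ :\ \psi\in L^2(\F^W_t;\R),\ \E\psi=0\big\}.
	$$
	A deviation $v\in\U$ is hidden by $\alpha$ if $\E_tY^v\in V_t$ almost surely, for every $t\in[0,T)$.
\end{Definition}

Thus $V_t$ is the smallest closed subspace that contains $\E_tX-m$ almost surely. The hidden deviations form a closed subspace $\mathcal N$ of $\U$. Since $V_0=\{0\}$, they satisfy $\E Y^v=0$.

\begin{Theorem}\label{main}
	Let Assumptions \ref{A1} and \ref{A2} hold. For a rule $\alpha$ with mean $m$, the following are equivalent.

	(i) $\alpha$ is sustained by affine strategies.

	(ii) $J(\alpha;m)\leqslant J(\alpha+v;m)$ for every deviation $v$ hidden by $\alpha$.

	(iii) For every positive sequence with $L_N/(\log N)^\nu\to\infty$, the rule $\alpha$ is sustained by strategies
	\begin{equation}\label{simple}
		\phi_k=\Theta_k(t)x_k+\Lambda_k(t)x^{(N)}+\zeta_k(t),
	\end{equation}
	where $\Theta_k,\Lambda_k$ are deterministic and bounded by $L_N$, and $\zeta_k$ is $\F^k_t$-adapted.
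\end{Theorem}

Clearly (iii) implies (i). By convexity, (ii) means that $\mathcal L$ vanishes on $\mathcal N$.

\subsection{Hidden deviations and necessity}

Put $\widetilde v=v+DZ^v$ and $\widetilde\alpha=\alpha+DZ$. The map $v\mapsto\widetilde v$ is an isomorphism of $\U$. Its inverse is obtained by solving the BSDE with drift $AY+B\widetilde v$ and subtracting $DZ$. For $h\in L^2(0,T;\R^r)$, let
$$
(\mathcal Sh)(t)=-\int_t^Te^{A(t-s)}Bh(s)\,ds .
$$
Viewing $\widetilde v$ as a random element of $L^2(0,T;\R^r)$, we have
\begin{equation}\label{forecast}
	\E_tY^v=\mathcal S\,\E_t\widetilde v\quad\text{on }[t,T].
\end{equation}

Let $t_0\in[0,T)$, and let $\psi\in L^2(\F^W_{t_0};\R)$ satisfy $\E\psi=0$ and $\E[\psi\xi]=0$. Let $\chi=\int_0^\cdot\gamma\,dW$ be a square-integrable scalar martingale that vanishes on $[0,t_0]$. By It\^o's formula, the deviation
\begin{equation}\label{elementary}
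	v=\chi\,\E[\psi\widetilde\alpha]-\gamma D\,\E[\psi X]
\end{equation}
has $Y^v=\chi\,\E[\psi X]$ and $\widetilde v=\chi\,\E[\psi\widetilde\alpha]$. We call such a deviation {\it elementary}.

\begin{Lemma}\label{span}
	Every hidden deviation lies in the closed span of the elementary deviations.
\end{Lemma}
\begin{proof}
	Let $K_t=\{h:(\mathcal Sh)|_{[t,T]}\in V_t\}$, and let $\pi_t$ be the orthogonal projection of $L^2(0,T;\R^r)$ onto this closed subspace. The spaces $K_t$ increase with $t$, and $K_0=\{0\}$ because $B$ is injective. Put $K_{s+}=\bigcap_{t>s}K_t$ and $K_{s-}=\overline{\bigcup_{t<s}K_t}$. The spaces $K_{s+}\ominus K_{s-}$ are mutually orthogonal. By separability, $K_{s+}=K_{s-}$ for all but countably many $s$.

	Let $v$ be hidden. By (\ref{forecast}), $\E_t\widetilde v\in K_t$ for every $t$, and in particular $\E\widetilde v=0$. Martingale representation gives $\widetilde v=\int_0^T\beta_s\,dW(s)$, with $\beta_s$ taking values in $L^2(0,T;\R^r)$. Since $\widetilde v$ is adapted, $\beta_s=1_{[s,T]}\beta_s$. From $(I-\pi_t)\int_0^t\beta_s\,dW(s)=0$ for rational $t$, we get $\beta_s\in K_{s+}=K_{s-}$ almost everywhere. By dominated convergence along dyadic partitions $(t_i)$,
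	$$
	\widetilde v=\lim\sum_i\int_{t_i}^{t_{i+1}}1_{[s,T]}\,\pi_{t_i}\beta_s\,dW(s).
	$$
	Expand $\pi_{t_i}\beta_s$ in an orthonormal basis of $K_{t_i}$. This shows that $\widetilde v$ is a limit of finite sums of processes $\chi(t)h(t)$, where, for some $t_0$, we have $h\in K_{t_0}$ and $\chi$ is a square-integrable martingale vanishing on $[0,t_0]$.

	For such an $h$, there are centered $\psi^l\in L^2(\F^W_{t_0};\R)$ with $\E[\psi^lX]\to\mathcal Sh$ in $H^1(t_0,T)$. Evaluating at $T$ gives $\E[\psi^l\xi]\to0$. Hence the projection of $\psi^l$ onto the span of the components of $\E_{t_0}\xi-\E\xi$ tends to zero. After subtracting it, we may assume $\E[\psi^l\xi]=0$. Now apply $\frac d{dt}-A$ and use the injectivity of $B$ to get $\E[\psi^l\widetilde\alpha]\to h$ in $L^2(t_0,T)$. Thus $\chi\,\E[\psi^l\widetilde\alpha]\to\chi h$ in $\U$.
\end{proof}

Since the gains in (i) are arbitrary, the reaction to a deviation cannot be estimated from them. For elementary deviations it can be computed exactly.

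\begin{proof}[Proof of Theorem \ref{main}, (i)$\Rightarrow$(ii)]
	Take affine equilibria that sustain $\alpha$. By (\ref{estimate}) and independence, $\sup_t\|x^{(N)}(t)-m(t)\|\to0$. Choose $k=k(N)$ with $\|u_k-\alpha_k\|\to0$, and let $v$ be as in (\ref{elementary}). Define
	\begin{equation}\label{Pi}
		\Pi\Phi=\E\big[\psi_k\Phi\mid W_j,\ j\neq k\big].
	\end{equation}
	Then $\|\Pi\Phi\|\leqslant\|\psi\|\|\Phi\|$. The operator $\Pi$ annihilates functionals of $(W_j)_{j\ne k}$, and it commutes with multiplication by bounded ones. On $[t_0,T]$ it preserves adaptedness, annihilates stochastic integrals against $W_k$, and commutes with those against $W_l$ for $l\ne k$. Hence, on $[t_0,T]$ and for every $j$,
	$$
	d\,\Pi x_j=\big(A\Pi x_j+B\Pi u_j+C\Pi z_{jj}\big)dt+\sum_{l\neq k}\Pi z_{jl}\,dW_l,\qquad \Pi x_j(T)=0 .
	$$
	The terminal condition for $j=k$ uses $\E[\psi\xi]=0$. For $j\neq k$, we also have $\Pi u_j=\sum_l\Theta_{jl}\Pi x_l$.

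	Put $\delta_j=\chi_k\Pi x_j$. The two factors are independent, so $\delta_j$ and its integrands are square-integrable, and
	$$
	d\delta_j=\chi_k\,d\,\Pi x_j+\gamma_k\Pi x_j\,dW_k .
	$$
	For $j\ne k$, the integrand against $W_j$ is $\chi_k\Pi z_{jj}$. Thus $\delta_j$ solves the homogeneous closed-loop equation of $\mathcal A_j$ on all of $[0,T]$. The process $\delta_k$ solves the homogeneous state equation of $\mathcal A_k$ with the control
	$$
	v^N=\chi_k\Pi(u_k+Dz_{kk})-\gamma_kD\,\Pi x_k .
	$$
	By uniqueness, if $\mathcal A_k$ deviates to $u_k+\theta v^N$ with $\theta\in\R$, then the states become $x_j+\theta\delta_j$.

	By (\ref{estimate}), $\|v^N-v_k\|\leqslant c\|u_k-\alpha_k\|\to0$. Moreover $\delta^{(N)}=\chi_k\Pi(x^{(N)}-m)$, so $\sup_t\|\delta^{(N)}(t)\|\to0$. Letting $N\to\infty$ in the equilibrium inequality gives $J(\alpha;m)\leqslant J(\alpha+\theta v;m)$ for every $\theta$. Hence $\mathcal L(v)=0$, and Lemma \ref{span} shows that $\mathcal L$ vanishes on $\mathcal N$.
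\end{proof}

\subsection{Construction of equilibria}

We first show that finitely many noise-free tests almost rule out profitable deviations.

\begin{Lemma}\label{tests}
	Suppose that $\mathcal L$ vanishes on $\mathcal N$, and let $\eps\in(0,1)$. There exist a rule $\alpha'$ with state $X'$, a constant $K$, bounded functions $a_1,\ldots,a_p:[0,T]\to\R^n$, and disjoint intervals $I_i=[t_i',s_i]\subset(0,T)$ of positive length, with union $I$, such that:

	(a) $\|\alpha'-\alpha\|\leqslant\eps$, $\E X'=m$, and $I$ has length at most $\eps$;

	(b) $a_i=0$ on $[0,s_i]\cup I$, and $\E_{s_i}\int_0^T\langle a_i,X'-m\rangle dt=0$;

	(c) $|\mathcal L(v)|\leqslant\eps\|v\|+K\sum_i\big\|\E_{t_i'}\int_0^T\langle a_i,Y^v\rangle dt\big\|$ for every $v\in\U$.

	If $\mathcal L(v)=0$ whenever $\E Y^v=0$, then one can take $p=1$.
\end{Lemma}
\begin{proof}
	Call $(t,\lambda)$ a test if $\lambda$ is a continuous linear functional on $H^1(t,T;\R^n)$ that vanishes on $V_t$. Then $\lambda(\E_tX-m)=0$ almost surely. The space $\mathcal N$ is the common kernel of the functionals $v\mapsto\E[\chi\lambda(\E_tY^v)]$, where $(t,\lambda)$ is a test and $\chi\in L^2(\F^W_t;\R)$. So $\mathcal L$ lies in their closed span. There are therefore tests $(t_i,\lambda_i)$, with $t_1\leqslant\cdots\leqslant t_p$, and a constant $K$ such that
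	\begin{equation}\label{finite}
		|\mathcal L(v)|\leqslant\frac\eps2\|v\|+K\sum_i\|\lambda_i(\E_{t_i}Y^v)\| .
	\end{equation}
	Under the last hypothesis of the lemma, $\mathcal L$ is a limit of functionals $v\mapsto\lambda(\E Y^v)$, and one test at time $0$ suffices.

	If $\lambda_i\mathcal S$ is a linear combination of the $\lambda_j\mathcal S$ with $j>i$, then by (\ref{forecast}) the $i$th term of (\ref{finite}) is bounded by a multiple of the later terms. After deleting such terms and enlarging $K$, the functionals $\lambda_i\mathcal S$ are linearly independent. If no term remains, take $\alpha'=\alpha$, $p=1$, $a_1=0$ and any short interval.

	Let $\delta>0$. Consider the functionals $\int\langle a,\cdot\rangle dt$, where $a$ is continuous with compact support in $(t_i,T)\setminus\{t_1,\ldots,t_p\}$. They separate the points of $H^1(t_i,T;\R^n)$, so they are dense in its dual. Choose one of them, $\lambda_i'=\int\langle a_i,\cdot\rangle dt$, within $\delta$ of $\lambda_i$. Then $\|\lambda_i'(\E_{t_i}X-m)\|\leqslant c\delta$, with $c$ independent of $\delta$.

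	Next choose disjoint intervals $I_i$ to the right of $t_i$, of total length at most $\eps$. We take them so close to $t_i$ that every $a_j$ vanishes on $[t_i,s_i]$, and that
	$$
	\vartheta_i:=\E_{s_i}\int_0^T\langle a_i,X-m\rangle dt\qquad\text{satisfies}\qquad\|\vartheta_i\|\leqslant c\delta .
	$$
	This is possible because the filtration is right-continuous. Note that $\E\vartheta_i=0$.

	For small $\delta$, linear independence provides $h_i\in L^2(0,T;\R^r)$, bounded independently of $\delta$, with $\lambda_j'\mathcal Sh_i=1_{\{i=j\}}$. Define $v'$ by $\widetilde{v'}(t)=\sum_i\E_t[\vartheta_i]h_i(t)$. Then $Y^{v'}(t)=\sum_i\E_t[\vartheta_i](\mathcal Sh_i)(t)$, and hence
	$$
	\E Y^{v'}=0,\qquad\E_{s_j}\int_0^T\langle a_j,Y^{v'}\rangle dt=\vartheta_j,\qquad\|v'\|\leqslant c\delta .
	$$
	So $\alpha'=\alpha-v'$ satisfies (a) and (b) for small $\delta$. Finally,
	$$
	\|\lambda_i(\E_{t_i}Y^v)\|\leqslant c\delta\|v\|+\Big\|\E_{t_i'}\int_0^T\langle a_i,Y^v\rangle dt\Big\|,
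	$$
	so (c) follows from (\ref{finite}) for small $\delta$.
\end{proof}

Next we build a feedback that, read backward in time, amplifies the result of a test, holds it for a while and then erases it. Put $\ell=(\log N)^\nu$. By Assumption \ref{A2}(ii), there is a unit vector $b=Be_0$ such that the analytic function $t\mapsto Q\Gamma_1e^{-At}b$ is not identically zero. For a bounded deterministic $\Theta$, define $\Psi(t,\sigma)$, $\sigma\geqslant t$, by
$$
d_\sigma\Psi(t,\sigma)=-\Psi(t,\sigma)\big[(A+B\Theta(\sigma))d\sigma+C(\sigma)dW(\sigma)\big],\qquad\Psi(t,t)=\mathrm{Id},
$$
and let $P(t,\sigma)=\Psi(t,\sigma)b$.

\begin{Lemma}\label{amplifier}
	Fix an interval $I_*=[s-3\tau,s]\subset(0,T)$ with $\tau>0$. For large $N$, there are deterministic functions $\Theta$ and $g$ such that $|\Theta|\leqslant c\ell$ and, for all $\sigma\geqslant\max\{t,s\}$:

	(a) $\|P(t,\sigma)\|\leqslant c$ if $t\notin I_*$;

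	(b) $\|P(t,\sigma)\|\leqslant c\ell N^5$ and $|\E P(t,\sigma)-g(t)|\leqslant c\ell$ if $t\in I_*$;

	(c) $\int_{I_*}|\Gamma_1g(t)|_Q^2\,dt\geqslant N^{10}/c$.
\end{Lemma}
\begin{proof}
	The subspace $\mathcal R$ contains $b$ and is invariant under $A+B\Theta$ and $C$. So we may assume that $(A,B)$ is controllable. We have $\Psi(t,\sigma)=\Psi(t,t')\Psi(t',\sigma)$ with independent factors, and $\E\Psi$ solves the same equation with $C=0$. Define $\theta$ by $e^{\theta\tau}=N^5$.

	We claim that some constant feedback $\Theta^*$, with $|\Theta^*|\leqslant c\theta^\nu$, gives
	\begin{equation}\label{erase}
		\|\Psi(t,t')\|\leqslant c\,\theta^{\nu-1}e^{-2\theta(t'-t)} .
	\end{equation}
	This follows from the usual high-gain scaling. After a fixed feedback and a change of coordinates, the system consists of chains of integrators of length at most $\nu$, each controlled at its end \cite{Brunovsky-1970}. Let $A_*$ be its matrix, and choose $F_*$ so that $-(A_*+BF_*)$ is Hurwitz. For $\kappa\geqslant1$, let $S$ multiply by $\kappa^l$ each coordinate at distance $l$ from the end of its chain. Then $SA_*S^{-1}=\kappa A_*$ and $SB=B$. Therefore
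	$$
	S(A_*+\kappa BF_*S)S^{-1}=\kappa(A_*+BF_*),
	$$
	while $SCS^{-1}=CS^{-1}$ is bounded uniformly in $\kappa$. Apply It\^o's formula to a fixed quadratic Lyapunov function of the rows of $S\Psi S^{-1}$. This gives $\|S\Psi(t,t')S^{-1}\|\leqslant ce^{-(\kappa/c-c)(t'-t)}$. Since $|S|\leqslant\kappa^{\nu-1}$ and $|S^{-1}|\leqslant1$, the claim follows with $\kappa$ a large multiple of $\theta$.

	Let $A_0=A-bb^\top A$. Since $b=Be_0$, we can choose $\Theta$ with $|\Theta|\leqslant c\ell$ and
	$$
	A+B\Theta=\begin{cases}A_0&\text{on }[s,T],\\ A_0-\theta bb^\top&\text{on }[s-\tau,s),\\ A+B\Theta^*&\text{on }[s-3\tau,s-2\tau),\\ A&\text{elsewhere.}\end{cases}
	$$
	Within $[s-\tau,s]$, Gronwall's inequality bounds the norm of the flow by $cN^5$. On the pieces with matrix $A$ or $A_0$, it is bounded by $c$. Together with (\ref{erase}), this proves (a) and the first bound in (b).

	Put $g(t)=\E\Psi(t,s)b$. Since $b^\top A_0=0$, the vector $\E\Psi(s,\sigma)b-b$ is bounded and orthogonal to $b$. The matrix $A_0-\theta bb^\top$ leaves $b^\perp$ invariant and equals $A_0$ on it. So this vector is not amplified on $[s-\tau,s]$, which gives the second bound in (b).

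	Finally, on $[s-\tau,s]$ we have $b^\top g(t)=e^{\theta(s-t)}$. By variation of constants, the component of $g(t)$ in $b^\perp$ has norm at most $ce^{\theta(s-t)}/\theta$. Hence
	$$
	g(t)=N^5\big(e^{-A(s-\tau-t)}b+O(1/\theta)\big),\qquad t\in[s-2\tau,s-\tau],
	$$
	and (c) follows from the choice of $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, (ii)$\Rightarrow$(iii)]
	Fix $\eps\in(0,1)$ and apply Lemma \ref{tests}. Below, $c$ may depend on $\eps$, whereas $c_0$ denotes constants that do not, and $N$ is large. Split the agents into groups $\mathcal G_1,\ldots,\mathcal G_p$ of size at least $\lfloor N/p\rfloor$. Let $\Theta^i,g^i$ be given by Lemma \ref{amplifier} for $I_i$. For $j\in\mathcal G_i$, set
	\begin{equation}\label{strategy}
		\phi_j=\alpha_j'+\Theta^i(x_j-X_j')-N^{-4}\big\langle a_i,\,Nx^{(N)}-x_j-(N-1)m\big\rangle e_0 .
	\end{equation}
	This has the form (\ref{simple}), with gains at most $c\ell$.

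	{\it Step 1: the closed-loop system.} Suppose that either nobody deviates, or one agent $\mathcal A_k$ uses $\alpha_k'+v$ with $v\in\U^c$ and $\|v\|\leqslant c_0$. Put $Y=0$ in the first case and $Y=x_k-X_k'$ in the second. Call the agents who use (\ref{strategy}) loyal.

	For a loyal $j\in\mathcal G_i$, let $\rho_j=x_j-X_j'$, and let $\Psi_j,P_j$ be built from $\Theta^i$ and $W_j$. In It\^o's formula for $\Psi_j(t,\cdot)\rho_j$, the covariation cancels the term of the generator that contains $C$. Thus
	\begin{equation}\label{register}
		\rho_j(t)=N^{-4}\,\E_t\int_t^TP_j(t,\sigma)\Big\langle a_i,\ \sum_{l\neq j}(X_l'-m)+\sum_{l\neq j\text{ loyal}}\rho_l+Y\Big\rangle(\sigma)\,d\sigma .
	\end{equation}
	Since $P_j(t,\sigma)$ is independent of $\F_t$, we have $\|\E_t[P_j\Phi]\|\leqslant\|P_j\|\|\Phi\|$ for every square-integrable $\Phi$.

	Let $\mu$ be the supremum of $\|\rho_l(t)\|$ over loyal $l$ and $t\notin I$. It is finite. The functions $a_i$ vanish on $I$, so Lemma \ref{amplifier}(a) gives $\|\rho_j(t)\|\leqslant cN^{-3}(1+\mu)$ for $t\notin I_i$. Hence $\mu\leqslant cN^{-3}$, and
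	\begin{equation}\label{outside}
		\|\rho_j(t)\|\leqslant cN^{-3}\quad(t\notin I_i),\qquad\|x^{(N)}(t)-m(t)\|\leqslant cN^{-1/2}\quad(t\notin I).
	\end{equation}

	Now let $t\in I_i$. In the term of (\ref{register}) containing the first sum, independence allows us to replace $P_j$ by $\E P_j$. The part $g^i(t)$ of $\E P_j$ contributes exactly zero, by Lemma \ref{tests}(b). The remaining part contributes at most $c\ell N^{-3}$. The second sum contributes at most $cN^{-4}\cdot\ell N^5\cdot N\mu\leqslant c\ell/N$. Therefore
	\begin{equation}\label{inside}
		\Big\|\rho_j(t)-N^{-4}\,\E_t\int_t^TP_j(t,\sigma)\langle a_i,Y\rangle(\sigma)\,d\sigma\Big\|\leqslant\frac{c\ell}N,\qquad t\in I_i .
	\end{equation}

	{\it Step 2: no deviation.} If $Y=0$, then (\ref{outside}) and (\ref{inside}) give $\sup_t\|\rho_j(t)\|\leqslant c\ell/N$. Hence $\|u_j-\alpha_j'\|\leqslant c\ell^2/N$ and, uniformly in $k$,
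	\begin{equation}\label{on path}
		\J_k(\phi)=J(\alpha';m)+o(1)\leqslant J(\alpha;m)+c_0\eps+o(1).
	\end{equation}

	{\it Step 3: a profitable deviation almost passes the tests.} Suppose that $\J_k(\alpha_k'+v;\phi_{-k})\leqslant\J_k(\phi)$. The positivity of $R$ gives $\|v\|\leqslant c_0$, so Step 1 applies. By (\ref{estimate}) and (\ref{cost}), we also have
	\begin{equation}\label{bounded}
		\sup_t\|x_k(t)\|\leqslant c_0,\qquad\E\int_0^T|\Gamma_1x^{(N)}|_Q^2\,dt\leqslant c_0 .
	\end{equation}
	Let $n_i\geqslant N/(2p)$ be the number of loyal agents in $\mathcal G_i$. Their vectors $P_j(t,\sigma)$ are independent. By Lemma \ref{amplifier}(b), their sum is within $c\ell N^{11/2}$ of $n_ig^i(t)$ in $L^2$, for $t\in I_i$ and $\sigma\geqslant s_i$. Summing (\ref{inside}), and using (\ref{outside}) for the other groups, we obtain
	$$
	\Big\|x^{(N)}(t)-n_iN^{-5}g^i(t)\,\E_t\int_0^T\langle a_i,Y\rangle d\sigma\Big\|\leqslant c\ell N^{1/2},\qquad t\in I_i .
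	$$
	The norm of the conditional expectation increases with $t$. So (\ref{bounded}) and Lemma \ref{amplifier}(c) yield
	\begin{equation}\label{pass}
		\Big\|\E_{t_i'}\int_0^T\langle a_i,Y\rangle d\sigma\Big\|\leqslant c\ell N^{-1/2},\qquad i=1,\ldots,p .
	\end{equation}

	{\it Step 4: the gain is small.} By Lemma \ref{filter}, the bound (\ref{pass}) also holds for $Y^{\hat v}$. Lemma \ref{tests}(c) then gives $|\mathcal L(\hat v)|\leqslant c_0\eps+o(1)$. In the cost of the deviation, discard the nonnegative $Q$-term on $I$, and use (\ref{outside}) at the other times, which include $0$. By (\ref{bounded}), the $Q$-term of $J_k(\alpha_k'+v;m)$ on $I$ is at most $c_0\eps$. Using Lemma \ref{filter} and convexity, we get
	\begin{align*}
		\J_k(\alpha_k'+v;\phi_{-k})&\geqslant J(\alpha'+\hat v;m)-c_0\eps-o(1)\\
		&\geqslant J(\alpha;m)+\mathcal L(\alpha'-\alpha)+\mathcal L(\hat v)-c_0\eps-o(1)\\
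		&\geqslant J(\alpha;m)-c_0\eps-o(1),
	\end{align*}
	uniformly in $k$ and $v$.

	By (\ref{on path}), for all large $N$ the profile (\ref{strategy}) is a $c_0\eps$-Nash equilibrium. Its controls satisfy $\|u_j-\alpha_j\|\leqslant2\eps$, and its gains are at most $c\ell\leqslant L_N$. Letting $\eps$ tend to zero slowly enough with $N$ proves (iii).
\end{proof}

\section{Mean field social optima problem}

\subsection{The social optimum as a limit of equilibria}

The functional $\alpha\mapsto J(\alpha;\E X)$ is continuous, strictly convex and coercive on $\U$. Let $\alpha^s$ be its minimizer and $J^s$ its minimum. The next result answers Problem (\textbf{PS}).

\begin{Theorem}\label{team}
	Let Assumptions \ref{A1} and \ref{A2} hold, and let $m$ be the mean of some rule. Then the minimizer of $J(\cdot\,;m)$ among the rules with mean $m$ is sustained as in Theorem \ref{main}(iii), with all agents using the same strategy. In particular, $\alpha^s$ is sustained in this way, and the corresponding approximate equilibria $\phi^N$ satisfy
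	$$
	\lim_{N\to\infty}\frac1N\J_{soc}(\phi^N)=\lim_{N\to\infty}\ \inf_{u\in(\U^c)^N}\frac1N\J_{soc}(u)=J^s .
	$$
\end{Theorem}
\begin{proof}
	At the constrained minimizer, $\mathcal L(v)=0$ whenever $\E Y^v=0$. So Lemma \ref{tests} applies with $p=1$, and the profile (\ref{strategy}) is symmetric. The rule $\alpha^s$ is such a minimizer for its own mean, and $\frac1N\J_{soc}(\phi^N)\to J^s$ by (\ref{estimate}).

	It remains to bound the infimum from below. We may restrict attention to profiles with $\frac1N\sum_k\|u_k\|^2\leqslant c$. Let $\bar m=\E x^{(N)}$ and $y^k(t)=\E[x^{(N)}(t)\mid\F^k_t]$. The variables $y^k(t)-\bar m(t)$ are projections of $x^{(N)}(t)$ onto mutually orthogonal subspaces, so $\sum_k\|y^k(t)-\bar m(t)\|^2\leqslant c$. The average $\bar\alpha$ of the rules $\hat u_1,\ldots,\hat u_N$ has mean $\bar m$. By Lemma \ref{filter} and convexity,
	$$
	\frac1N\J_{soc}(u)\geqslant\frac1N\sum_kJ_k(\hat u_k;y^k)\geqslant J(\bar\alpha;\bar m)-\frac c{\sqrt N}\geqslant J^s-\frac c{\sqrt N}.\qedhere
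	$$
\end{proof}

\subsection{Comparison with classical mean field games}

Theorem \ref{main} depends on growing gains and on the backward dynamics. We show that neither can be dispensed with.

\begin{Proposition}\label{low gain}
	Let Assumption \ref{A1} hold, and suppose that
	\begin{equation}\label{monotone}
		\langle Q(y-\Gamma_1y),y\rangle\geqslant0,\qquad\langle G(y-\Gamma_0y),y\rangle\geqslant0,\qquad y\in\R^n .
	\end{equation}
	Then the MFG has a unique solution $\alpha^g$. There is $c_*>0$ such that, for large $N$, every $\eps$-Nash equilibrium of mean field type with gain at most $c_*\log N$, affine or not, satisfies
	$$
	\frac1N\sum_k\|u_k-\alpha^g_k\|^2\leqslant c\Big(\eps+\frac1N\Big).
	$$
\end{Proposition}
\begin{proof}
	The equation $\mathcal L=0$, with $m=\E X$, is affine in $\alpha$. Its linear part is coercive by (\ref{monotone}), Jensen's inequality and the positivity of $R$. The Lax--Milgram theorem gives a unique solution $\alpha^g$. Let $m^g$ be its mean.

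	Suppose that $\mathcal A_k$ changes its control by $v$, and let $\rho_j$ be the resulting changes of the states. If the gain is $L$, then It\^o's formula gives
	$$
	\|\rho_j(t)\|^2\leqslant c(1+L)\int_t^T\big(\|\rho_j(s)\|^2+\|\rho^{(N)}(s)\|^2\big)ds,\qquad j\neq k .
	$$
	Also $\|\rho^{(N)}(s)\|\leqslant\max_{j\ne k}\|\rho_j(s)\|+c\|v\|/N$. For small $c_*$, Gronwall's inequality yields
	\begin{equation}\label{influence}
		\sup_t\|\rho^{(N)}(t)\|\leqslant ce^{cL}\|v\|/N\leqslant cN^{-1/2}\|v\| .
	\end{equation}

	Put $v^k=u_k-\alpha_k^g$ and $M=\frac1N\sum_k\|v^k\|^2$. Let $\mathcal D_k$ be the derivative of $J_k(\cdot\,;x^{(N)})$ at $u_k$ in the direction $v^k$. By Lemma \ref{filter}, the derivative of $J_k(\cdot\,;m^g)$ at $\alpha^g_k$ vanishes on $\U^c$. Moreover, $x^{(N)}-m^g$ equals the average of the responses to the $v^k$, up to $O(N^{-1/2})$ in $L^2$. Subtracting the two derivatives and using (\ref{monotone}), we find
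	$$
	\frac1N\sum_k\mathcal D_k\geqslant\frac Mc-c\sqrt{\frac MN}.
	$$
	On the other hand, use the deviation $u_k-\theta v^k$, $0<\theta<1$, in the equilibrium inequality. By (\ref{influence}), averaging over $k$ gives
	$$
	\frac\theta N\sum_k\mathcal D_k\leqslant\eps+c\theta^2M+c\theta N^{-1/2}\big(\sqrt M+M\big).
	$$
	For a small fixed $\theta$ and large $N$, the two inequalities imply $M\leqslant c(\eps+1/N)$.
\end{proof}

\begin{Remark}
	Let Assumptions \ref{A1}, \ref{A2} and condition (\ref{monotone}) hold, with $\nu=1$. Then $\log N$ is the exact order of the transition for strategies of the form (\ref{simple}). Gains $o(\log N)$ sustain no rule other than $\alpha^g$. Any bound of larger order than $\log N$ allows every rule described by Theorem \ref{main}(ii).
\end{Remark}

\begin{Proposition}\label{forward}
	Let $n=r=1$, $B\neq0$ and $\sigma\ne0$, with coefficients as in Assumption \ref{A1}. Replace (\ref{state}) by
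	$$
	dx_k=(Ax_k+Bu_k+f)dt+\sigma\,dW_k,\qquad x_k(0)=x_0\in\R .
	$$
	In (\ref{cost}), take $H=0$ and evaluate the last term at $T$. Then every rule sustained by affine strategies solves the MFG.
\end{Proposition}
\begin{proof}
	Fix $t_0$, a bounded $\F^W_{t_0}$-measurable variable $\chi$, and $h\in L^2(t_0,T)$, extended by zero. Choose $k$ as in Section 3.1, and define $\Pi$ by (\ref{Pi}) with $\psi=\int_0^Th\,dW$. Then $\Pi W_k(t)=\int_0^th\,ds$, and $\Pi x_j$ is adapted and vanishes on $[0,t_0]$. Hence $(\chi_k\Pi x_j)_j$ is the exact closed-loop response to the deviation $\chi_k(\Pi u_k+\sigma h/B)$.

	Passing to the limit as before, we see that $\mathcal L$ vanishes at $\chi\,(\mathcal Vh+\sigma h/B)$, where $(\mathcal Vh)(t)=\E[\alpha(t)\int_0^th\,dW]$. The operator $\mathcal V$ is a Volterra operator with a square-integrable kernel, so $\mathcal V+\sigma/B$ is invertible on $L^2(t_0,T)$. Thus $\mathcal L$ vanishes at all processes $\chi h$, and these span a dense subspace of $\U$.
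\end{proof}

\section{Exact equilibria with the state average in the state equation}

In (\ref{strategy}), the agents use a little control effort to obtain their forecasts. If the state average enters the state equation, a forecast is available at no cost. We show that exact equilibria can then be constructed.

Let $n=r=1$, $F>0$, $\kappa_0>0$, $\kappa_1\geqslant0$, and let $\xi$ be square-integrable. Consider
\begin{equation}\label{public}
	\left\{\begin{aligned}
		dx_k&=\big(Fx^{(N)}-u_k\big)dt+\sum_jz_{kj}\,dW_j,\qquad x_k(T)=\xi_k,\\
		\J_k&=\E\left[\int_0^T\Big(\frac12u_k^2-\kappa_1x^{(N)}\Big)dt-\kappa_0x^{(N)}(0)\right].
	\end{aligned}\right.
\end{equation}
Solving the equation for $\E x^{(N)}$ shows that, up to an additive constant,
\begin{equation}\label{reduced}
	\J_k=\E\int_0^T\Big(\frac12u_k^2-w\,u^{(N)}\Big)dt,\qquad w(t)=\kappa_0e^{-Ft}+\kappa_1\frac{1-e^{-Ft}}F>0 .
\end{equation}
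In this section, all controls and strategies take values in $[0,\bar u]$, where $\bar u>\max w$. By (\ref{reduced}), the unique open-loop equilibrium is $u_k=w/N$, which tends to zero. The social optimum is $u_k=w$. Define
$$
\mathcal C=\Big\{a\in L^2(0,T):\ 0\leqslant a\leqslant\bar u,\ \int_0^t\Big(wa-\frac12a^2\Big)ds\geqslant0\ \text{ for all }t\in[0,T]\Big\}.
$$

\begin{Theorem}\label{exact}
	The following hold for the game (\ref{public}).

	(i) Every exact Nash equilibrium in feedback strategies satisfies $\E u^{(N)}\in\mathcal C$.

	(ii) For every $a\in\mathcal C$, there are exact symmetric equilibria of mean field type whose controls are deterministic and converge to $a$ in $L^2(0,T)$ as $N\to\infty$.

	(iii) For every fixed $N\geqslant2$, there are exact symmetric equilibria of mean field type whose controls are deterministic and arbitrarily close to $w$ in $L^2(0,T)$.
\end{Theorem}

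Since $\mathcal C$ is closed, it is exactly the set of limits of $\E u^{(N)}$ along exact equilibria. The proof rests on a verification lemma. Put $q(t)=e^{F(T-t)}-1$ and $\bar y=\bar u\int_0^Tq\,dt$.

\begin{Lemma}\label{verification}
	Let $N\geqslant2$. Let $\varrho,\Sigma$ be Lipschitz functions on $[0,T]$ that vanish at $0$, with $\varrho>0$ on $(0,T]$. Put
	$$
	\beta=q\varrho,\qquad\alpha=\beta+\frac wN,\qquad h=\frac{N-1}Nw\alpha .
	$$
	Suppose that $\alpha\leqslant\bar u$, that $\Sigma\geqslant\delta\varrho$ for some $\delta>0$, and that almost everywhere
	\begin{equation}\label{conditions}
		\dot\Sigma\leqslant h-\frac12\beta^2,\qquad\max\Big\{\frac{\dot\varrho\,\Sigma}\varrho,\ -\dot\varrho\,\bar y\Big\}\leqslant h+N\varrho\alpha .
	\end{equation}
	Then, for all large $L$, the strategies
	\begin{equation}\label{trigger}
		\phi_j=\alpha\big(1-\min\{1,L|y_j|\}\big),\qquad y_j=N\Big(x_j+qx^{(N)}-\E_t\xi_j-\int_t^T(1+q)\alpha\,ds\Big),
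	\end{equation}
	form an exact Nash equilibrium with controls $u_j=\alpha$.
\end{Lemma}
\begin{proof}
	Since $\dot q=-F(1+q)$ and $q(T)=0$, any controls give
	\begin{equation}\label{residual}
		y_j(t)=\E_t\int_t^T\Big[N(u_j-\alpha)+q\sum_l(u_l-\alpha)\Big]ds .
	\end{equation}
	Hence $u_j=\alpha$, $y_j=0$ is the unique solution of the closed-loop system. Note that $\min h>0$. Take $L\geqslant1/\delta$ such that $L\min h\geqslant\|\dot\varrho\|_\infty$.

	Let $\mathcal A_k$ deviate to $\alpha+v$. By (\ref{residual}) and Gronwall's inequality, all the $y_j$ with $j\neq k$ equal one bounded process $y$. With $\theta=\min\{1,L|y|\}$, it satisfies
	$$
	dy=\big[(N+(N-1)q)\alpha\theta-qv\big]dt+d\mathcal M,\qquad y(T)=0,\qquad y\leqslant\bar y,
	$$
	where $\mathcal M$ is a bounded continuous martingale. By (\ref{reduced}), the deviation lowers the cost of $\mathcal A_k$ by $\E\int_0^T\Xi\,dt$, where
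	$$
	\Xi=-\beta v-\frac12v^2-h\theta .
	$$

	The process $\max\{\varrho y,-\Sigma\}=(\varrho y+\Sigma)^+-\Sigma$ vanishes at $0$ and at $T$. Let $O=\{\varrho y+\Sigma>0\}$. Apply Tanaka's formula, and discard the local time and the nonnegative term $(N-1)q\varrho\alpha\theta$. We obtain
	\begin{equation}\label{tanaka}
		0\geqslant\E\int_0^T\Big[1_O\big(\dot\varrho y+N\varrho\alpha\theta-\beta v\big)-1_{O^c}\dot\Sigma\Big]dt .
	\end{equation}
	It suffices to show that this integrand is at least $\Xi$.

	On $O^c$, for $t>0$, we have $y\leqslant-\delta$. So $\theta=1$ and $\Xi\leqslant\frac12\beta^2-h\leqslant-\dot\Sigma$.

	On $O$, it is enough to check that $-\dot\varrho y\leqslant(h+N\varrho\alpha)\theta$. If $\theta<1$, this follows from $|y|=\theta/L$ and the choice of $L$. If $\theta=1$, it follows from (\ref{conditions}), because $-\Sigma/\varrho<y\leqslant\bar y$.

	Hence $\E\int_0^T\Xi\,dt\leqslant0$, and no deviation is profitable.
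\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
	(i) Let $\mathcal A_k$ use the control $0$ on $[0,t)$ and keep its equilibrium control on $[t,T]$. By uniqueness for the closed-loop BSDE on $[t,T]$, no state or control changes there. On $[0,t)$, the new integrand in (\ref{reduced}) is nonpositive. Therefore $\E\int_0^t(\frac12u_k^2-wu^{(N)})ds\leqslant0$. Averaging over $k$ and applying Jensen's inequality gives the claim.

	(iii) In the notation of Lemma \ref{verification}, we have $h\geqslant\frac12w(\beta+w/N)$. Hence
	\begin{equation}\label{slack}
		h-\frac12\beta^2\geqslant\frac{w^2}{2N}\qquad\text{wherever }\beta\leqslant w .
	\end{equation}
	The function $w/q$ is positive, increasing, and tends to infinity at $T$. For $K>0$, the function $\varrho=\min\{\frac{N-1}N\frac wq,\,Kt\}$ is therefore Lipschitz and increasing, and it gives $\alpha\leqslant w$. Take $\Sigma=\delta\varrho$ with $\delta\|\dot\varrho\|_\infty\leqslant\min w^2/(2N)$. Then (\ref{conditions}) follows from (\ref{slack}). As $K\to\infty$, we have $\alpha\to w$ in $L^2(0,T)$.

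	(ii) We first regularize $a$. Extend it by zero to negative times, and let $a^1(t)=\eps w(t)+(1-\eps)a(t-t_0)$. By concavity and the Lipschitz continuity of $w$,
	$$
	\int_0^t\Big(wa^1-\frac12(a^1)^2\Big)ds\geqslant\Big(\frac\eps2\min w^2-ct_0\Big)t .
	$$
	For small $\eps$ and much smaller $t_0>0$, the right side is positive for $t>0$, and $a^1$ is close to $a$ in $L^2$. Approximate $a^1$ in $L^2$ by a Lipschitz function $a^2$ with $0<a^2<\bar u$ on $[0,T]$ and $a^2\leqslant w$ on $[0,t_0]$. Put
	$$
	\varrho=\min\big\{a^2/q,\ Kt,\ KT/2\big\},\qquad\beta=q\varrho .
	$$
	This $\varrho$ is Lipschitz, linear near $0$ and constant near $T$. If $a^2$ is close to $a^1$ and $K$ is large, then $\beta$ is as close to $a$ as we wish, and
	\begin{equation}\label{strict}
		\min_{t\in[t_0,T]}\int_0^t\Big(w\beta-\frac12\beta^2\Big)ds>0 .
	\end{equation}

	Fix this $\varrho$, and let $\Sigma(t)=\int_0^t(h-\frac12\beta^2)ds$. We check the hypotheses of Lemma \ref{verification} for large $N$. Clearly $\alpha\leqslant\bar u$. On $[0,t_0]$, (\ref{slack}) gives $\Sigma(t)\geqslant t\min w^2/(2N)$. On $[t_0,T]$, (\ref{strict}) gives $\Sigma>0$, since $h\to w\beta$ uniformly. So $\Sigma\geqslant\delta\varrho$ for some $\delta>0$ depending on $N$.

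	It remains to verify the second inequality of (\ref{conditions}). Choose $t_1>0$, independent of $N$, so that $\varrho$ is constant on $[T-t_1,T]$, and so that $\varrho=Kt$ and $(w\beta)'>0$ on $[0,t_1]$. There are three ranges.
	\begin{itemize}
		\item On $[0,t_1]$, the function $h$ is increasing for large $N$. So $\dot\varrho\Sigma/\varrho=\Sigma/t\leqslant h$, and $\dot\varrho>0$.
		\item On $[t_1,T-t_1]$, the left side is bounded uniformly in $N$, while $N\varrho\alpha\geqslant Nq\varrho^2\to\infty$ uniformly.
		\item On $[T-t_1,T]$, the left side is zero.
	\end{itemize}
	Thus $\beta+w/N$ is the control of an exact equilibrium for all large $N$. A diagonal argument completes the proof.
\end{proof}

\begin{Remark}
	The coupling $F$ may be arbitrarily small. If $\xi=W(T)$, then along these equilibria the matrix $(z_{kj})$ is symmetric with eigenvalues $1$ and $e^{-F(T-t)}$, so the noise is nondegenerate uniformly in $N$. If $\xi$ is bounded, so are all the states and costs. The constraints defining $\mathcal C$ involve $[0,t]$ rather than $[t,T]$ because, in a backward system, a deviation is punished before it takes place.
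\end{Remark}

\section{Examples}

First take the data of the numerical example in \cite{Si-Shi-2025}: $T=1$, $A=0.1$, $B=2$, $C=Q=H=1$, $R=5$, $G=2$, $\Gamma_0=\Gamma_1=0.5$, $\eta_0=\eta_1=1$ and $\xi=W(T)$, with any bounded $f$. Assumptions \ref{A1}, \ref{A2} and condition (\ref{monotone}) hold, and $\nu=1$.

The rules $\alpha^g$ and $\alpha^s$ are different. Otherwise, subtracting their first-order conditions would give $\int_0^T(m/2-1)\varphi\,dt=0$ for every smooth $\varphi$ with compact support in $(0,T)$. Then $m\equiv2$, which contradicts $m(T)=0$. So approximate equilibria of mean field type with gains $o(\log N)$ converge to the solution of the game, while gains $(\log N)^2$ suffice to sustain the different solution of the team.

Next let $n=r=1$, $A=C=f=0$, $B=1$, $Q\Gamma_1\ne0$ and $\xi=W(T)$. The following two rules both have mean zero.
\begin{itemize}
	\item For $\alpha(t)=W(t)$, the state is $X(t)=(1-T+t)W(t)$. For $t>0$, the space $V_t$ is spanned by $s\mapsto1-T+s$, which does not vanish at $T$. Hence $\mathcal N=\{0\}$, and $\alpha$ is sustained by affine strategies.
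	\item For $\alpha(t)=W(t)^2-t$, the state is $X(t)=W(t)-(T-t)\alpha(t)$. Taking $\psi=\alpha(t)$ shows that $s\mapsto T-s$ belongs to $V_t$ for $t>0$. So $v=-\alpha$ is hidden. Orthogonality of the Wiener chaoses gives $J(0;0)<J(\alpha;0)$. Hence $\alpha$ is not sustained by affine strategies, however large the gains.
\end{itemize}

\section{Conclusion}

Private noise masks fewer deviations in a backward large-population system than in a forward one. Under Assumptions \ref{A1} and \ref{A2}, we have identified the deviations that remain hidden and used them to describe all rules sustained by affine feedback. These include the social optimum. For the scalar model (\ref{public}), we have described all limits of the mean control along exact equilibria.

Several questions remain open: (i) a characterization without the condition $C=BD$; (ii) the sharp order of the gain when $\nu>1$; (iii) the rules sustained by nonlinear strategies in (\ref{state})--(\ref{cost}); and (iv) an analogue of Theorem \ref{exact} for quadratic state costs.

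\begin{thebibliography}{99}

\bibitem{Basar-1977} T. Ba\c{s}ar, Informationally nonunique equilibrium solutions in differential games, {\it SIAM J. Control Optim.}, 15 (1977), 636--660.

\bibitem{Brunovsky-1970} P. Brunovsk\'y, A classification of linear controllable systems, {\it Kybernetika}, 6 (1970), 173--188.

\bibitem{BCR-2004} R. Buckdahn, P. Cardaliaguet and C. Rainer, Nash equilibrium payoffs for nonzero-sum stochastic differential games, {\it SIAM J. Control Optim.}, 43 (2004), 624--642.

\bibitem{CDLL-2019} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, {\it The Master Equation and the Convergence Problem in Mean Field Games}, Princeton University Press, 2019.

\bibitem{Cardaliaguet-Rainer-2020} P. Cardaliaguet and C. Rainer, An example of multiple mean field limits in ergodic differential games, {\it Nonlinear Differential Equations Appl.}, 27 (2020), article 25.

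\bibitem{Chow-Willsky-1984} E. Y. Chow and A. S. Willsky, Analytical redundancy and the design of robust failure detection systems, {\it IEEE Trans. Automat. Control}, 29 (1984), 603--614.

\bibitem{Du-Huang-Wu-2018} K. Du, J. Huang and Z. Wu, Linear quadratic mean-field-game of backward stochastic differential systems, {\it Math. Control Relat. Fields}, 8 (2018), 653--678.

\bibitem{Feng-Huang-Wang-2021} X. Feng, J. Huang and S. Wang, Social optima of backward linear-quadratic-Gaussian mean-field teams, {\it Appl. Math. Optim.}, 84 (2021), S651--S694.

\bibitem{Fudenberg-Maskin-1986} D. Fudenberg and E. Maskin, The folk theorem in repeated games with discounting or with incomplete information, {\it Econometrica}, 54 (1986), 533--554.

\bibitem{Huang-Wang-Wu-2016} J. Huang, S. Wang and Z. Wu, Backward mean-field linear-quadratic-Gaussian (LQG) games: full and partial information, {\it IEEE Trans. Automat. Control}, 61 (2016), 3784--3796.

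\bibitem{Huang-Caines-Malhame-2012} M. Huang, P. E. Caines and R. P. Malham\'e, Social optima in mean field LQG control: centralized and decentralized strategies, {\it IEEE Trans. Automat. Control}, 57 (2012), 1736--1751.

\bibitem{Huang-Malhame-Caines-2006} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, {\it Commun. Inf. Syst.}, 6 (2006), 221--252.

\bibitem{Huang-Zhou-2020} M. Huang and M. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach, {\it IEEE Trans. Automat. Control}, 65 (2020), 1397--1412.

\bibitem{Huang-2026} Z. Huang, Mean field games with forward-backward state dynamics: maximum principle and well-posedness, arXiv:2612.25233, 2026.

\bibitem{Lacker-2020} D. Lacker, On the convergence of closed-loop Nash equilibria to the mean field game limit, {\it Ann. Appl. Probab.}, 30 (2020), 1693--1761.

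\bibitem{Lasry-Lions-2007} J.-M. Lasry and P.-L. Lions, Mean field games, {\it Jpn. J. Math.}, 2 (2007), 229--260.

\bibitem{Pardoux-Peng-1990} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, {\it Systems Control Lett.}, 14 (1990), 55--61.

\bibitem{Si-Shi-2024} Y. Si and J. Shi, Backward linear-quadratic mean field stochastic differential games: a direct method, arXiv:2411.18891, 2024.

\bibitem{Si-Shi-2025} Y. Si and J. Shi, Decentralized strategies for backward linear-quadratic mean field games and teams, arXiv:2501.04717, 2025.

\bibitem{Xiong-2008} J. Xiong, {\it An Introduction to Stochastic Filtering Theory}, Oxford University Press, 2008.

\end{thebibliography}

\end{document}
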